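# Multiplicative random walk Metropolis–Hastings in high dimensions: sharp scale-free convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random dive Metropolis–Hastings algorithm (RDMH) multiplies or divides the current state by a random number. We determine its worst-case rate of convergence on $\mathbb R^d$ when one coordinate is updated at a time. For every log-concave target that is even in each coordinate, the relaxation time is $O(d^2)$. No smoothness, step size or knowledge of the scales of the coordinates is needed, and $O(d^2\log^2 d)$ steps suffice from a simple cold start. For thick-tailed targets $W^{-(d+\nu)}$, with $W$ convex and even in each coordinate, the relaxation time is $O(d^2+d^3/\nu+d^3/\nu^2)$. In the worst case, no reversible random scan sampler improves on either order. The bounds also hold for the Gibbs sampler. In particular, coordinate hit-and-run has spectral gap at least $1/(32d^2)$ on every down-closed convex body.

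**AMS classification number** *Primary*: 65C05, 65C40. *Secondary*: 60J10, 52A40.

## 1 Introduction

Let $\pi$ be a probability density on $\mathbb R^d$, known up to a constant. The Metropolis–Hastings (MH) algorithm turns a rule for proposing moves into a Markov chain with stationary density $\pi$. The commonest rule adds a random increment to the current state, and it has two weaknesses. The increments must be matched to the scale of the target in every direction. Also, increments with a finite mean cannot give geometric ergodicity unless $\pi$ has an exponential moment (Jarner and Tweedie, 2003).

Dutta (2012) proposed multiplying instead of adding. He proved that the resulting random dive algorithm is geometrically ergodic for many thin-tailed and thick-tailed densities on the real line, and asked what happens in higher dimensions, especially for thick tails. Multiplication commutes with a change of units. One may therefore hope for an explicit rate that is polynomial in $d$ and free of condition numbers.

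We prove such a rate and show that it is the best possible. Call a function *unconditional* if it is even in each coordinate. The relaxation time is the reciprocal of the spectral gap, counted in single-coordinate updates. For coordinatewise RDMH, and for the Gibbs sampler, its worst-case order is as follows.

| Unconditional targets | Worst-case relaxation time |
|---|---|
| $e^{-V}$, $V$ convex | $d^2$ |
| $W^{-(d+\nu)}$, $W$ convex, $\nu>0$ | $d^2(1+d/\nu+d/\nu^2)$ |

The lower bounds hold for every reversible random scan sampler, even one designed with full knowledge of $\pi$. Thus an untuned dive, which costs one density evaluation, is in the worst case as good as exact conditional sampling, up to a constant. The upper bounds also cover densities of these forms that decrease on the positive orthant, such as the uniform law on any packing polytope.

Section 2 gives the algorithm and the assumptions, and Section 3 compares our results with earlier ones. The theorems are proved in Section 4. Section 5 treats initialization, thick-tailed priors and Dutta's jointly updated algorithm. Section 6 lists open questions.

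## 2 Coordinatewise random dive MH

Write $x^{i,\epsilon}$ for the vector $x$ with $x_i$ replaced by $\epsilon x_i$. Let $g$ be a probability density on $(-1,1)\setminus\{0\}$ such that
$$g(\epsilon)\ge g_0>0\qquad\text{for } 1/2<|\epsilon|<1 .$$
The uniform density is the basic example.

**Algorithm 2.1.** From a state $x$ with nonzero coordinates:

1. Draw $i$ uniformly from $\{1,\dots,d\}$, draw $\epsilon\sim g$, and toss a fair coin.
2. On heads (an *inner dive*), move to $x^{i,\epsilon}$ with probability $\min\{1,|\epsilon|\,\pi(x^{i,\epsilon})/\pi(x)\}$.
3. On tails (an *outer dive*), move to $x^{i,1/\epsilon}$ with probability $\min\{1,|\epsilon|^{-1}\pi(x^{i,1/\epsilon})/\pi(x)\}$.

The kernel is $P=d^{-1}\sum_iP_i$, where $P_i$ is Dutta's kernel applied to coordinate $i$. Let $G$ be the random scan Gibbs sampler, which redraws $x_i$ from its conditional law. Both kernels are reversible.

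Norms and inner products are those of $L^2(\pi)$. For a reversible kernel $K$ put
$$\mathcal E_K(f)=\langle f,(I-K)f\rangle,\qquad \operatorname{gap}(K)=\inf_f\frac{\mathcal E_K(f)}{\operatorname{Var}f}.$$
For $F\ge0$ let $\operatorname{Ent}F=\pi(F\log F)-\pi(F)\log\pi(F)$. Unless stated otherwise, $c$ and $C$ are positive constants depending at most on $g_0$.

We work under one of two assumptions.

**Assumption (A1).** $\pi=e^{-V}$, where $V:\mathbb R^d\to(-\infty,\infty]$ is convex and unconditional.

**Assumption (A2).** $\pi=W^{-(d+\nu)}$, where $\nu>0$ and $W:\mathbb R^d\to(0,\infty]$ is convex and unconditional.

For example, (A2) covers the centred multivariate $t_\nu$ density with any diagonal scale matrix, restricted to any unconditional convex set. Under either assumption $\pi$ is nonincreasing in each $|x_i|$. An inner dive is then accepted with probability at least $|\epsilon|$, and a change of variables gives
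$$\int h(x^{i,\epsilon})\,\pi(dx)\le|\epsilon|^{-1}\pi(h),\qquad h\ge0,\quad 0<|\epsilon|\le1. \tag{2.1}$$

A density of either form on $(0,\infty)^d$ that is nonincreasing in each coordinate extends by reflection to one satisfying (A1) or (A2). Taking absolute values of the chain transfers all our convergence bounds to the orthant, with positive multipliers.

## 3 Dissimilarity from earlier results

Existing results for multiplicative samplers are mainly qualitative. Dey and Bhattacharya (2016) prove geometric ergodicity for mixtures of multiplicative and additive moves on super-exponential targets. Johnson and Geyer (2012) and Kamatani (2017) obtain it for thick tails through radial transformations and radial proposals. Quantitative results for thick tails concern other algorithms; see Chandrasekaran, Deshpande and Vempala (2009), Brešar and Mijatović (2026), and Milinanni, Farghly and Yang (2026).

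For smooth, strongly log-concave targets with condition number $\kappa$, relaxation time $O(\kappa d)$ is known for tuned random walk Metropolis (Andrieu et al., 2024) and for the Gibbs sampler (Ascolani, Lavenant and Zanella, 2024). Under (A1), $\kappa$ may be infinite.

On a convex body the Gibbs sampler is called coordinate hit-and-run. It has been studied by Laddha and Vempala (2023), Narayanan, Rajaraman and Srivastava (2023), and Kook and Vempala (2026). Their bounds need no symmetry. However, they involve the rounding of the body and, to our knowledge, are at least cubic in $d$. Some restriction is unavoidable for a bound depending on $d$ alone: both of our gaps tend to zero for a bivariate normal as its correlation tends to one.

The closest functional inequality is that of Klartag (2013). Under (A1) it bounds the variance of a smooth unconditional $f$ by a constant times $\sum_i\|x_i\,\partial f/\partial x_i\|^2$. Cordero-Erausquin and Gozlan (2017) proved inequalities of this type with the Knothe map, which Ascolani et al. also use, and we take that tool from them.

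A gradient bound does not by itself control a chain that jumps. Our Lemma 3 replaces the derivatives by averages over inner dives, at the price of a weight that becomes singular at the boundary of the support. Since dives commute, one short dive in every coordinate removes this weight and costs only one factor of $d$.

## 4 Convergence properties

### 4.1 Averages over inner dives

For $b\ge1$ define
$$H_i^bf(x)=\frac b2\int_{-1}^1f(x^{i,\epsilon})\,|\epsilon|^{b-1}d\epsilon .$$
These Markov operators commute with one another and do not depend on $\pi$. By (2.1), $H^b_i$ has norm at most $b/(b-\frac12)$ on $L^2(\pi)$. For $b>1$ its norm on $L^1(\pi)$ is at most $b/(b-1)$. Put
$$H_i=H_i^1,\qquad D_i=I-H_i,\qquad \mathcal D(f)=\sum_{i=1}^d\|D_if\|^2,$$
$$A_i=H_i^{d+1},\qquad A=A_1\cdots A_d .$$
Any product of distinct $A_i$ has $L^1$ norm at most $(1+1/d)^d\le e$. By Jensen's inequality its $L^2$ norm is at most $\sqrt e$.

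We identify unconditional functions with functions on the orthant. On a half-line in direction $i$, dropping the index, we have $H^bf(x)=bx^{-b}\int_0^xf(t)t^{b-1}dt$. In particular $(x(Hf)^2)'=f^2-(Df)^2$. Integrating gives
$$H\big((Df)^2\big)=H(f^2)-(Hf)^2, \tag{4.1}$$
a form of the classical isometry for Hardy's operator (Brown, Halmos and Shields, 1965).

**Lemma 1.** *Assume (A1) or (A2), and let $f\in L^2(\pi)$. Then:*

(a) $\mathcal D(f)\le d\,\mathcal E_G(f)$;

(b) $\mathcal D(f)\le Cd\,\mathcal E_P(f)$;

(c) $\|f\|^2-\|Kf\|^2\ge c\,\mathcal E_K(f)$ *for $K=P$ and $K=G$.*

*Proof.* (a) Fix a line in direction $i$. The operator $D_i$ preserves parity and is the identity on odd functions. Together with (4.1), this shows that it is a contraction of $L^2(-\ell,\ell)$ for every $\ell$. The conditional density on the line is a mixture of uniform densities on such intervals, so $D_i$ is a contraction for it too. Since $D_i$ annihilates constants, $\|D_if\|^2$ is at most the expected conditional variance of $f$. Sum over $i$.

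(b) Fix $i$. Let $\gamma(\epsilon)$ be the norm of $x\mapsto f(x^{i,\epsilon})-f(x)$, and put $I_i=\int_{1/2<|\epsilon|<1}\gamma(\epsilon)^2d\epsilon$. By reversibility, inner and outer dives contribute equally to the Dirichlet form. Hence
$$\mathcal E_{P_i}(f)\ge\frac12\int g(\epsilon)|\epsilon|\gamma(\epsilon)^2d\epsilon\ge\frac{g_0}4I_i .$$
Choose $t\in(1/2,3/4)$ with $\gamma(t)^2\le4I_i$. By (2.1), $\gamma(\epsilon\epsilon')\le\gamma(\epsilon)+|\epsilon|^{-1/2}\gamma(\epsilon')$. Iteration gives $\gamma(t^n\epsilon')\le t^{-n/2}(7\gamma(t)+\gamma(\epsilon'))$. Minkowski's inequality now yields
$$\|D_if\|\le\frac12\sum_{n\ge0}t^n\int_{t<|\epsilon'|<1}\gamma(t^n\epsilon')\,d\epsilon'\le C\sqrt{I_i}. \tag{4.2}$$

(c) Since $I-K^2=(I-K)(I+K)$, it suffices to show $I+K\ge cI$. This is clear for $G$, an average of orthogonal projections. For $P_i$, let $\gamma_+(\epsilon)$ be the norm of $x\mapsto f(x^{i,\epsilon})+f(x)$. As in (b),
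$$\langle f,(I+P_i)f\rangle\ge\frac{g_0}4\int_{1/2}^1\gamma_+(\epsilon)^2d\epsilon .$$
Going around the triangle $x,\ x^{i,\epsilon},\ x^{i,\epsilon\epsilon'}$ gives
$$2\|f\|\le\gamma_+(\epsilon)+\epsilon^{-1/2}\gamma_+(\epsilon')+\gamma_+(\epsilon\epsilon').$$
Square this and average over $\epsilon,\epsilon'\in(3/4,1)$. ∎

The next lemma shows that $A$ changes a function little. Its constant does not depend on $d$.

**Lemma 2.** *Under (A1), every bounded unconditional $f$ satisfies $\|f-Af\|^2\le e^2\mathcal D(f)$.*

*Proof.* Put $N_i=\frac d{d+1}A_i$. On a half-line, for bounded $h$, the function $u=Nh$ satisfies
$$(xu)'=d\,(h-u). \tag{4.3}$$
Applying $H$ gives $N=d\,(H-HN)$, which rearranges to
$$I-A_i=(I-N_i)D_i . \tag{4.4}$$
Equation (4.3) also gives, for every $\ell>0$,
$$d\int_0^\ell u(h-u)\,dx=\frac12\ell u(\ell)^2+\frac12\int_0^\ell u^2dx\ge0 .$$
Mixing over $\ell$ and over lines, we obtain $\|N_ih\|^2\le\langle N_ih,h\rangle$. This says that $\|I-2N_i\|\le1$ on unconditional functions. The adjoint has the same norm, so
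$$\|\phi-N_i^*\phi\|^2\le\|\phi\|^2-\|N_i^*\phi\|^2 .$$

Take an unconditional $\phi_0$ of norm one and set $\phi_i=N_i^*\phi_{i-1}$. The last display telescopes to $\sum_i\|\phi_{i-1}-\phi_i\|^2\le1$. From $I-A=\sum_iA_1\cdots A_{i-1}(I-A_i)$ and (4.4),
$$\langle\phi_0,f-Af\rangle=\sum_i(1+1/d)^{i-1}\langle\phi_{i-1}-\phi_i,D_if\rangle\le e\,\mathcal D(f)^{1/2}.\qquad∎$$

Call a density on the orthant *regular* if it equals $e^{-V}$ on a box $(0,R)^d$ and vanishes elsewhere, with $V$ smooth, convex and coordinatewise nondecreasing on the closed box.

Under (A1), the law of $(|x_1|,\dots,|x_d|)$ is a total variation limit of regular densities. Indeed, after a change on a null set, $V$ is the supremum of a sequence of affine functions $L_k$. On the orthant this remains true when their slopes are replaced by their absolute values. The functions $n^{-1}\log\sum_{k\le n}e^{nL_k}$ are then smooth, convex and nondecreasing. They converge pointwise to $V$ and are bounded below by $L_1$. Apply dominated convergence on a box, and then let $R\to\infty$.

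For a regular density put $U_i=x_i\,\partial V/\partial x_i\ge0$. For $p,q>0$ put
$$J(p,q)=p\log(p/q)-p+q=\max_{z>0}\{p\log z-q(z-1)\}. \tag{4.5}$$

**Lemma 3.** *Let $\pi$ be regular. If $F$ is measurable and lies between two positive constants, then*
$$\operatorname{Ent}F\le\sum_i\int\big[J(F,H_iF)+U_i\,J(H_iF,F)\big]\,d\pi . \tag{4.6}$$
*Moreover, for $h\ge0$ and $b\ge1$,*
$$\int U_i\,H_i^bh\;d\pi\le b\,\pi(h). \tag{4.7}$$

*Proof.* Both sides of (4.6) are homogeneous in $F$. They are also continuous under almost everywhere convergence with uniform positive bounds. We may therefore assume that $F$ is continuous on the closed box and that $\pi(F)=1$.

Let $T$ be the Knothe map from $F\pi$ to $\pi$. Thus $T_i$ depends only on $x_1,\dots,x_i$. As a function of $x_i$, it is the increasing map carrying the conditional law under $F\pi$ given $x_1,\dots,x_{i-1}$ to the conditional law under $\pi$ given $T_1,\dots,T_{i-1}$. It fixes $0$ and $R$.

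The derivative $T_{ii}=\partial T_i/\partial x_i$ is the ratio of these two conditional densities. It is therefore bounded above and away from zero, and
$$F(x)e^{-V(x)}=e^{-V(T(x))}\prod_iT_{ii}(x).$$
Write $r_i=T_i/x_i$ and $z_i=T_{ii}/r_i$. Convexity of $V$ gives
$$\log F\le\sum_i\big[U_i(1-r_i)+\log r_i+\log z_i\big]. \tag{4.8}$$

Now $F=\partial(x_iH_iF)/\partial x_i$ and $x_i\,\partial\log r_i/\partial x_i=z_i-1$. Integration by parts in $x_i$ gives
$$\int F\log r_i\,d\pi=\int H_iF\,\big[U_i\log r_i-(z_i-1)\big]d\pi .$$
There are no boundary terms, because $\log r_i$ is bounded and vanishes at $x_i=R$. Integrating (4.8) against $F\pi$, we obtain
$$\operatorname{Ent}F\le\sum_i\int\Big\{\big[F\log z_i-(z_i-1)H_iF\big]+U_i\big[(H_iF)\log r_i-(r_i-1)F\big]\Big\}d\pi .$$
Apply (4.5) to each bracket to get (4.6).

For (4.7), note that $U_i\pi=-x\pi'$ on a line in direction $i$. By Fubini's theorem the integral over that line equals
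$$b\int_0^Rh(t)\int_t^R(t/x)^{b-1}\big(-\pi'(x)\big)\,dx\,dt\le b\int_0^Rh(t)\pi(t)\,dt.\qquad∎$$

### 4.2 The spectral gap

The lemmas combine to give the central inequality of the paper.

**Theorem 1.** *Under (A1), every $f\in L^2(\pi)$ satisfies*
$$\operatorname{Var}f\le32\,d\sum_{i=1}^d\|f-H_if\|^2 .$$

*Proof.* First let $f$ be bounded and unconditional. Both sides are then continuous in $\pi$ for total variation, so we may take $\pi$ regular. Apply (4.6) to $F=1+\eta Af$, divide by $\eta^2/2$, and let $\eta\to0$. Since $D_i$ commutes with $A$,
$$\operatorname{Var}(Af)\le\sum_i\int(1+U_i)(AD_if)^2d\pi\le\sum_i\int(1+U_i)\,A\big((D_if)^2\big)d\pi .$$
Use (4.7) for the factor $A_i$, and the $L^1$ bound for the other factors. This gives $\operatorname{Var}(Af)\le e(d+2)\mathcal D(f)$. By Lemma 2,
$$\operatorname{Var}f\le\big(e+\sqrt{e(d+2)}\big)^2\mathcal D(f)\le32d\,\mathcal D(f).$$
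The inequality extends by density to unconditional $f\in L^2(\pi)$.

A general $f$ is an orthogonal sum $\sum_Sf_S$, where $f_S$ is odd in the coordinates in $S$ and even in the others. Each $D_i$ preserves these parity classes, and $D_if_S=f_S$ for $i\in S$. Hence
$$\mathcal D(f)\ge\mathcal D(f_\emptyset)+\sum_S|S|\,\|f_S\|^2 . \tag{4.9}$$
Since $\operatorname{Var}f=\operatorname{Var}f_\emptyset+\sum_{S\ne\emptyset}\|f_S\|^2$, the theorem follows. ∎

**Theorem 2.** *Under (A1),*
$$\operatorname{gap}(G)\ge\frac1{32d^2},\qquad \operatorname{gap}(P)\ge\frac c{d^2}.$$
*Under (A2), both gaps are at least*
$$\frac{c}{d^2\,(1+d/\nu+d/\nu^2)} .$$
*In all these cases the chain is geometrically ergodic.*

*Proof.* The bounds under (A1) follow from Theorem 1 and Lemma 1.

Assume (A2). Introduce $s>0$ so that $(x,s)$ has joint density proportional to $s^{d+\nu-1}e^{-sW(x)}$. The marginal of $x$ is $\pi$. The conditional density $\pi_s=e^{-sW}/Z(s)$ satisfies (A1). Because $D_i$ does not depend on the target, averaging Theorem 1 over $s$ gives
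$$\mathbb E\operatorname{Var}(f\mid s)\le32d\,\mathcal D(f). \tag{4.10}$$

Let $Q$ be the chain on $t=\log s$ that draws $x$ given $s$ and then a new $s$ given $x$. The two conditional expectation operators are adjoint, so they have the same norm on centred functions. Therefore
$$\operatorname{gap}(Q)\operatorname{Var}f\le\mathbb E\operatorname{Var}(f\mid s). \tag{4.11}$$
We bound $\operatorname{gap}(Q)$ by the overlap and isoperimetry method of Lovász and Simonovits (1993).

*Overlap.* The function $(y,s)\mapsto sW(y/s)$ is convex, and marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $\psi(s)=\log(s^dZ(s))$ is concave, as in Fradelizi, Madiman and Wang (2016). Consequently
$$\int\sqrt{\pi_s\pi_{s'}}\,dx=\frac{Z((s+s')/2)}{\sqrt{Z(s)Z(s')}}\ge\Big(\cosh\frac{t-t'}2\Big)^{-d}\ge e^{-d(t-t')^2/8}.$$
If $|t-t'|\le d^{-1/2}$, the total variation distance between $Q(t,\cdot)$ and $Q(t',\cdot)$ is thus at most $(1-e^{-1/4})^{1/2}<1/2$.

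*Isoperimetry.* The density of $t$ is $q(t)\propto\exp(\nu t+\psi(e^t))$. It is smooth, positive and integrable, so it has a critical point $t_0$. Since $\psi'$ is nonincreasing, $(\log q)'(t)$ is at most $\nu(1-e^{t-t_0})$ for $t>t_0$, and at least this quantity for $t<t_0$.

Moving from any $t$ a further distance $y$ away from $t_0$ therefore multiplies $q$ by at most $\exp(-\nu(y-1+e^{-y}))$. The mass of the tail beyond $t$ is then at most $Lq(t)$, where
$$L=\int_0^\infty e^{-\nu(y-1+e^{-y})}dy\le C(\nu^{-1}+\nu^{-1/2}).$$
By Fubini's theorem, every Lipschitz function $\phi$ satisfies
$$\int|\phi-\phi(t_0)|\,q\,dt\le L\int|\phi'|\,q\,dt. \tag{4.12}$$

*Conductance.* Let $q(B)\le1/2$. Define
$$S_1=\{t\in B:Q(t,B^c)<1/4\},\qquad S_2=\{t\notin B:Q(t,B)<1/4\},$$
and let $S_3$ be the rest of the line. The stationary flow out of $B$ is at least $q(S_3)/8$. By the overlap bound, $S_1$ and $S_2$ are at distance at least $d^{-1/2}$.

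If both are nonempty, apply (4.12) to $\phi=\min\{1,\sqrt d\operatorname{dist}(\cdot,S_1)\}$. In all cases we get
$$q(B)-q(S_3)\le\min\{q(S_1),q(S_2)\}\le L\sqrt d\,q(S_3).$$
So the conductance of $Q$ is at least $1/(8+8L\sqrt d)$. The gap is at least half the squared conductance (Lawler and Sokal, 1988). With (4.10) and (4.11), this gives
$$\operatorname{Var}f\le Cd\,(1+d/\nu+d/\nu^2)\,\mathcal D(f). \tag{4.13}$$
Lemma 1 now gives the stated gaps.

Finally, by Lemma 1(c), both kernels have norm less than one on centred functions. From any interior point of the support with nonzero coordinates, the $d$-step law has a nonzero absolutely continuous part. The chains are therefore $\pi$-irreducible and aperiodic on this set of points. For such reversible chains, a norm less than one implies geometric ergodicity (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001). ∎

The dependence on both $d$ and $\nu$ is sharp, whichever coordinate update is used.

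**Theorem 3.** *Let $d\ge2$ and $K=\sum_iw_iK_i$, where $w$ is a probability vector and $K_i$ is a $\pi$-reversible kernel that changes only coordinate $i$.*

(a) *If $\pi\propto e^{-\|x\|_\infty}$, then $1/\operatorname{gap}(K)\ge(d-1)^2/4$.*

(b) *If $\pi\propto(1+\|x\|_\infty)^{-(d+\nu)}$, then*
$$\frac1{\operatorname{gap}(K)}\ge\frac{(d-1)^2}4\Big(1+\frac d\nu+\frac d{2\nu^2}\Big).$$

*Proof.* Let $f=\log\|x\|_\infty$ and $f_i=\log\max_{j\ne i}|x_j|$. They differ with probability $1/d$. On that event the ratios $|x_j|/|x_i|$, $j\neq i$, are independent and uniform on $(0,1)$, so $f-f_i$ is exponential with rate $d-1$. Since $K_i$ leaves $f_i$ unchanged,
$$\mathcal E_{K_i}(f)=\mathcal E_{K_i}(f-f_i)\le2\|f-f_i\|^2=\frac4{d(d-1)^2}.$$

In (a), $\|x\|_\infty$ is a Gamma$(d)$ variable. In (b) it is the ratio of independent Gamma$(d)$ and Gamma$(\nu)$ variables. The logarithm of a Gamma$(a)$ variable has variance
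$$\sum_{n\ge0}(a+n)^{-2}\ge\frac1a+\frac1{2a^2}.$$
Using $f$ as a test function proves both claims. ∎

**Remark.** Order $d^2$ is also attained by a uniform distribution. Take $d=2k\ge4$ and the body $\{(x',x'')\in\mathbb R^k\times\mathbb R^k:\|x'\|_\infty+\|x''\|_\infty\le1\}$. Here $\|x'\|_\infty$ is Beta$(k,k+1)$, and its logarithm has variance $\sum_{j=k}^{2k}j^{-2}\ge1/(4k)$. The same argument applies to this function.

### 4.3 Convergence from a cold start

An initial law $\mu$ that is easy to sample typically satisfies $\mu\le M\pi$ only with $\log M$ of order $d\log d$. The spectral gap alone then gives a cubic mixing time. To do better, we return to the entropy form of Lemma 3. Put $\lambda=\log(2d)$.

**Lemma 4.** *Assume (A1). Let $f$ be unconditional, with $0\le f\le1$ and $m=\pi(f^2)>0$. Then*
$$\operatorname{Ent}(f^2)\le C\big(d\lambda+\log(1/m)\big)\mathcal D(f)+Cm .$$

*Proof.* As before, we may take $\pi$ regular. Put $\ell=1+\log(1/m)$. We first regularize $f$, in the spirit of Salez, Tikhomirov and Youssef (2023). Let $B_i$ denote the operator $H_i^b$ with $b=2$, and set
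$$S=\sum_{n\ge0}\Big(\frac1{2d}\sum_iB_i\Big)^n,\qquad u=ASf+\sqrt m .$$
Since $\|B_i\|\le4/3$, we have $\|S\|\le3$. The definition gives
$$\sqrt m\le u\le3,\qquad u\ge Af,\qquad B_iu\le2d\,u,\qquad m\le\pi(u^2)\le Cm .$$
Also $D_iu=ASD_if$. By Jensen's inequality and (4.7),
$$\|D_iu\|^2\le C\|D_if\|^2,\qquad\int U_i(D_iu)^2d\pi\le Cd\,\|D_if\|^2. \tag{4.14}$$

Fix $i$, and define $v,\sigma\ge0$ by $v^2=H_i(u^2)$ and $\sigma^2=v^2-(H_iu)^2$. By (4.1), $\sigma^2=H_i((D_iu)^2)$. It follows that
$$\int U_i\sigma^2d\pi\le\|D_iu\|^2,\qquad \int\sigma^2d\pi\le\log(d/m)\,\|D_iu\|^2+\frac{9m}d . \tag{4.15}$$
The first bound is (4.7) with $b=1$. For the second, use (2.1) when $\epsilon>m/d$, and $|D_iu|\le3$ otherwise.

We next bound the two integrands in (4.6) for $F=u^2$. We use the elementary inequalities
$$J(p^2,q^2)\le C(p-q)^2\big(1+\log_+(p/q)\big),\qquad |v-u|\le|D_iu|+\sigma .$$
If $u>v$, then $u-v\le D_iu$ and $u/v\le3/\sqrt m$. Hence, in all cases,
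$$J(u^2,v^2)\le C\ell\,(D_iu)^2+C\sigma^2. \tag{4.16}$$

For the other integrand, Cauchy–Schwarz gives
$$|B_iu-H_iu|(x)=\Big|\int_0^1(2\epsilon-1)\big(u(x^{i,\epsilon})-H_iu(x)\big)d\epsilon\Big|\le\sigma(x).$$
Thus $v\le H_iu+\sigma\le2du+2\sigma$. There are two cases.

- If $v\le4du$, then $1+\log_+(v/u)\le C\lambda$.
- If $v>4du$, then $v\le4\sigma$, and so $J(v^2,u^2)\le v^2\log(v^2/u^2)\le C\ell\sigma^2$.

Together these give
$$J(v^2,u^2)\le C\lambda\,(D_iu)^2+C(\lambda+\ell)\sigma^2. \tag{4.17}$$
Substituting (4.14)–(4.17) in (4.6), we find
$$\operatorname{Ent}(u^2)\le C(d\lambda+\ell)\mathcal D(f)+Cm .$$

Finally, at each point either $f\le2u$ or $f\le2|f-Af|$. Therefore
$$\operatorname{Ent}(f^2)\le4\int u^2\log_+(4u^2/m)\,d\pi+4\ell\,\|f-Af\|^2 .$$
The integral is at most $\operatorname{Ent}(u^2)+Cm$, because $\pi(u^2)\le Cm$ and $z\log z\ge-1/e$. Lemma 2 bounds the last term. ∎

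**Theorem 4.** *Assume (A1), and let $K=P$ or $K=G$. If $\mu\le M\pi$ and $0<\eta<1$, then $\|\mu K^n-\pi\|_{TV}\le\eta$ whenever*
$$n\ge C\big(d\log M+d^2\log^2(2d)+d^2\log(1/\eta)\big).$$

*Proof.* Write $\mathcal E=\mathcal E_K$ and
$$\theta(k)=\frac{k}{d(d\lambda+k)},$$
an increasing function of $k>0$.

*Step 1: functions bounded by one.* Let $0\le f\le1$ with $m=\pi(f^2)>0$. Let $\bar f$ be the square root of the average of $f^2$ over all sign changes. The logarithmic Sobolev inequality on $\{-1,1\}^d$ (Gross, 1975), applied conditionally on the $|x_i|$, gives
$$\operatorname{Ent}(f^2)\le\operatorname{Ent}(\bar f^2)+2\sum_S|S|\,\|f_S\|^2 .$$
The kernel commutes with sign changes, so $\mathcal E(\bar f)\le\mathcal E(f)$ by the triangle inequality. Lemmas 1 and 4 and (4.9) now yield
$$\operatorname{Ent}(f^2)\le Cd\big(d\lambda+\log(1/m)\big)\mathcal E(f)+Cm .$$

If $a=\pi(f>0)$, Jensen's inequality gives $\operatorname{Ent}(f^2)\ge m\log(1/a)$. So there is a constant $a_*\in(0,1/8)$ such that
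$$\mathcal E(f)\ge c\,m\,\theta(\log(1/a))\qquad\text{whenever } a\le a_*\text{ and }m\ge a/8. \tag{4.18}$$

*Step 2: truncation.* We use the dyadic method of Bakry et al. (1995). Let $h\ge0$ be bounded, with $\pi(h>0)\le a\le a_*$. For $j\in\mathbb Z$ put
$$h_j=\min\{1,(2^{-j}h-1)_+\},\qquad a_j=\pi(h>2^j).$$
Then $\pi(h_j>0)=a_j$ and $\pi(h_j^2)\ge a_{j+1}$. Also $h=\sum_j2^jh_j$, and each $h_j$ is a nondecreasing function of $h$, so $\sum_j4^j\mathcal E(h_j)\le\mathcal E(h)$.

The sum $\Sigma=\sum_j4^ja_{j+1}$ is comparable to $\|h\|^2$. The indices with $a_{j+1}<a_j/8$ contribute at most $\frac18\sum_j4^ja_j=\Sigma/2$. Applying (4.18) to the remaining nonzero terms gives
$$\mathcal E(h)\ge c\,\theta(\log(1/a))\,\|h\|^2. \tag{4.19}$$

*Step 3: iteration.* We follow Goel, Montenegro and Tetali (2006). Let $\rho_n$ be the density of $\mu K^n$ with respect to $\pi$, and put $\chi_n=\operatorname{Var}\rho_n\le M$. The function $h=(\rho_n-\chi_n/4)_+$ satisfies
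$$\pi(h>0)\le4/\chi_n,\qquad\|h\|^2\ge\chi_n/2,\qquad\mathcal E(h)\le\mathcal E(\rho_n).$$
Set $k_n=\log(\chi_n/4)$. By Lemma 1(c) and (4.19),
$$k_{n+1}\le k_n-c\,\theta(k_n)\qquad\text{while } k_n\ge\log(1/a_*).$$

For $k\ge d\lambda$ we have $\theta(k)\ge1/(2d)$, and for $k\le d\lambda$ we have $\theta(k)\ge k/(2d^2\lambda)$. Hence $\chi_n\le4/a_*$ after $C(d\log M+d^2\lambda^2)$ steps. By Theorem 2 and Lemma 1(c), a further $Cd^2(1+\log(1/\eta))$ steps give $\chi_n\le\eta^2$. The total variation distance is at most $\sqrt{\chi_n}$. ∎

## 5 Applications

### 5.1 Sampling without rounding or annealing

Assume (A1). Suppose that the scale of the target along each axis is known within a factor $R\ge1$. That is, we have numbers $a_i>0$ with
$$V(a_ie_i)\le V(0)+d\le V(Ra_ie_i).$$
Let $\mu$ be uniform on $B=\prod_i[-a_i/d,a_i/d]$. Convexity gives $V\le V(0)+d$ on $B$.

Put $N(x)=\max_i|x_i|/(Ra_i)$. Where $N\ge1$, convexity and monotonicity give $V\ge V(0)+dN$. Therefore
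$$1=\int e^{-V}dx\le e^{-V(0)}\Big(1+\frac{d!}{d^d}\Big)(Rd)^d\operatorname{vol}(B),$$
and we may take $M=2(eRd)^d$. By Theorem 4, Algorithm 2.1 reaches accuracy $\eta$ after
$$O\big(d^2\,[\log^2(2d)+\log R+\log(1/\eta)]\big)$$
density evaluations. The scales are used only to draw the starting point.

This applies to the uniform law on every down-closed convex body in the orthant. Examples are packing polytopes, matching polytopes and polymatroids. Each step needs at most one membership query.

### 5.2 Independent thick-tailed priors

Products of thick-tailed densities need not satisfy (A2), but they can be reduced to (A1).

**Corollary 1.** *Let $\pi(x)\propto e^{-V(x)}\prod_ip_i(x_i)$. Suppose that $V$ is convex and unconditional, and that each $p_i$ is a positive even density, nonincreasing on $(0,\infty)$. Then $\operatorname{gap}(G)\ge1/(32d^2)$. If the $p_i$ are centred $t_\nu$ densities with arbitrary scales, then also $\operatorname{gap}(P)\ge c\min(1,\nu^2)/d^2$.*

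*Proof.* Put $y_i=\int_0^{x_i}p_i$. Then $|x_i|$ is an even convex function of $y_i$. Since $V$ is convex and nondecreasing in each $|x_i|$, the density of $y$ satisfies (A1). Coordinatewise bijections do not change the gap of the Gibbs sampler, which proves the first claim.

For $t_\nu$ densities, $p_i=W_i^{-(1+\nu)}$ with $W_i$ even and convex. A conditional density of $\pi$ is then proportional to $(e^{V/(1+\nu)}W_i)^{-(1+\nu)}$. A product of positive even convex functions on the line is convex. So Theorem 2, with $d=1$, applies on each line and gives $\mathcal E_P\ge c\min(1,\nu^2)\mathcal E_G$. ∎

The first claim needs no tail condition on the $p_i$. It includes horseshoe densities and all other centred normal scale mixtures.

### 5.3 Joint dives

Algorithm 6.1 of Dutta (2012) draws a vector of multipliers from a density $g$ on $(-1,1)^d$. It makes an inner or outer dive in every coordinate, using independent fair coins, and then applies one MH correction. On our classes this algorithm is geometrically ergodic, as Dutta expected. It can nevertheless be exponentially slower than Algorithm 2.1.

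**Corollary 2.** *Suppose that $g$ is bounded away from zero on $Y=\{\epsilon:1/4<|\epsilon_j|<1\text{ for all }j\}$. Under (A1) or (A2), the joint algorithm is geometrically ergodic. For the uniform target on $[-1,1]^d$, however, its gap is at most $2^{-d}$ for every density $g$.*

*Proof.* Here constants may depend on $d$ and $g$. Let $\gamma(\epsilon)$ be the norm of $x\mapsto f(\epsilon_1x_1,\dots,\epsilon_dx_d)-f(x)$. A proposal made only of inner dives is accepted with probability at least $\prod_j|\epsilon_j|$. Hence the Dirichlet form is at least $c\int_Y\gamma^2$.

For $1/2<|t|<1$ and $\epsilon\in(1/2,1)^d$, (2.1) gives
$$\|f(x^{i,t})-f(x)\|\le\sqrt2\,\gamma(\epsilon)+\gamma(\epsilon^{i,t}).$$
Square, integrate and use (4.2). This shows that the Dirichlet form dominates $c\,\mathcal D(f)$, so Theorem 1 or (4.13) gives a positive gap. The triangle argument of Lemma 1(c) works with vector multipliers, and geometric ergodicity follows as in Theorem 2.

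On the cube, an outer dive from a point of $(1-\eta,1)^d$ leaves the support unless its multiplier exceeds $1-\eta$ in modulus. The acceptance probability on this set is therefore at most $2^{-d}+o(1)$ as $\eta\to0$. Use the indicator of the set as a test function. ∎

## 6 Further works

Three questions remain. First, we have not shown that the factor $\log^2(2d)$ in Theorem 4 is necessary. Second, Dutta's data analysis updates the coordinates in a fixed order, and our proof does not show that $O(d)$ such sweeps suffice for relaxation. Third, dives are centred at the origin. It would be useful to know how the rate deteriorates for targets that are only approximately symmetric, such as regression posteriors with nearly orthogonal designs.

## References

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34.

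Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

Bakry, D., Coulhon, T., Ledoux, M. and Saloff-Coste, L. (1995). Sobolev inequalities in disguise. *Indiana Univ. Math. J.* 44.

Brešar, M. and Mijatović, A. (2026). Diffeomorphic Markov chain Monte Carlo: fast mixing for heavy-tailed distributions. arXiv:2608.04284.

Brown, A., Halmos, P. R. and Shields, A. L. (1965). Cesàro operators. *Acta Sci. Math. (Szeged)* 26.

Chandrasekaran, K., Deshpande, A. and Vempala, S. (2009). Sampling harmonic concave functions: the limit of convexity based isoperimetry. arXiv:0906.2448.

Cordero-Erausquin, D. and Gozlan, N. (2017). Transport proofs of weighted Poincaré inequalities for log-concave distributions. *Bernoulli* 23.

Dey, K. K. and Bhattacharya, S. (2016). On geometric ergodicity of additive and multiplicative transformation based Markov chain Monte Carlo in high dimensions. arXiv:1312.0915.

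Dutta, S. (2012). Multiplicative random walk Metropolis–Hastings on the real line. *Sankhyā B* 74, 315–342. arXiv:1008.5227.

Fradelizi, M., Madiman, M. and Wang, L. (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*.

Goel, S., Montenegro, R. and Tetali, P. (2006). Mixing time bounds via the spectral profile. *Electron. J. Probab.* 11.

Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.

Jarner, S. F. and Tweedie, R. L. (2003). Necessary conditions for geometric and polynomial ergodicity of random-walk-type Markov chains. *Bernoulli* 9.

Johnson, L. T. and Geyer, C. J. (2012). Variable transformation to obtain geometric ergodicity in the random-walk Metropolis algorithm. *Ann. Statist.* 40.

Kamatani, K. (2017). Ergodicity of Markov chain Monte Carlo with reversible proposal. *J. Appl. Probab.* 54.

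Klartag, B. (2013). Poincaré inequalities and moment maps. *Ann. Fac. Sci. Toulouse Math.* 22.

Kook, Y. and Vempala, S. S. (2026). Spectral gaps of hit-and-run and coordinate hit-and-run. Preprint.

Laddha, A. and Vempala, S. S. (2023). Convergence of Gibbs sampling: coordinate hit-and-run mixes fast. *Discrete Comput. Geom.* 70.

Lawler, G. F. and Sokal, A. D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. Amer. Math. Soc.* 309.

Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4.

Milinanni, F., Farghly, T. and Yang, J. (2026). Rapid mixing of stereographic MCMC for heavy-tailed sampling. arXiv:2610.18513.

Narayanan, H., Rajaraman, A. and Srivastava, P. (2023). Sampling from convex sets with a cold start using multiscale decompositions. *Proc. STOC*.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

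Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.* 2, 13–25.

Roberts, G. O. and Tweedie, R. L. (2001). Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. *J. Appl. Probab.* 38A.

Salez, J., Tikhomirov, K. and Youssef, P. (2023). Upgrading MLSI to LSI for reversible Markov chains. *J. Funct. Anal.* 285.
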